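\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{mydefinition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{Tight Bounds for Online Scheduling with Calibrations on Few Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online scheduling of jobs with deadlines on machines that work only while calibrated, where a calibration takes effect after $\lambda$ steps. Chen and Zhang asked whether one algorithm can be asymptotically optimal in both the number of calibrations and the number of machines. We prove that it can, in a more general model. There are $K$ calibration types, and jobs are non-preemptive with integer lengths at most $P$, where $P$ is known and does not exceed the shortest calibration.

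Let $L=\log_2(2+P/(\lambda+1))$. In the worst case over the types, the optimal competitive ratio for calibration cost is $\Theta(\lambda+K+L\log 2K)$ for deterministic algorithms and $\Theta(\lambda+L\log 2K)$ for randomized ones. Both ratios are attained with $O(\lambda+L)$ times the offline minimum number $m$ of machines, and this factor is optimal too. For unit jobs, one type and $\lambda=0$, we obtain a constant ratio on $\lceil em\rceil+1$ machines. If in that case $m$ is known and only $a\ge1$ spare machines are allowed, the optimal worst-case ratio is $\Theta(\lceil m/a\rceil)$.
\end{abstract}

\section{Introduction}

Precision equipment can be trusted only for a limited time after it has been calibrated. Bender et al.~\cite{BBLMP} turned this into a scheduling problem: meet all deadlines on a given set of machines with as few calibrations as possible. Later offline work added non-unit jobs~\cite{FS}, as well as several calibration types and an activation time~\cite{ABCZ}.

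Online, the two resources are in conflict. To save calibrations, an algorithm should hold jobs back and run them together. To save machines, it should run them early, because more may arrive. Chen and Zhang~\cite{CZ} observed that a hard limit on machines leaves no room for waiting, and so they allowed infinitely many. For unit jobs and activation time $\lambda$ they proved that the optimal ratio is $\Theta(\lambda+1)$. They closed by asking whether the number of machines can be asymptotically optimal at the same time.

Neither their algorithm nor the improved one of Sun, Yang and Zhang~\cite{SYZ} has this property. Take $\lambda=0$, calibration length $T$, and $n$ unit jobs with window $[0,n)$. One machine suffices. Both algorithms wait until at most $T+1$ steps remain, and then need at least $n/(T+1)$ machines.

We answer the question, and we do so with non-unit jobs, several types and an activation time present together. Let $\OPT$ be the least offline cost and $m$ the least offline number of machines. These minima may come from different schedules. An algorithm has \textbf{\textit{competitive ratio}} $c$ if its cost is at most $c\cdot\OPT$ plus a constant independent of the jobs. The ratio for machines is defined in the same way using $m$.

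\subsection{Our Contributions}

Suppose that there are at most $K$ types, each with a length and a price. Jobs are non-preemptive, and their lengths are at most a known integer $P$ that does not exceed the length of any type. Put $L=\log(2+P/(\lambda+1))$, where $\log$ has base two. All hidden constants are absolute, and lower bounds refer to the worst choice of lengths and prices.

\emph{The general problem} (Theorem~\ref{thm:main}). For all $\lambda$, $K$ and $P$, the optimal competitive ratio is
\[
\Theta(\lambda+K+L\log 2K)\ \text{deterministically},\qquad
\Theta(\lambda+L\log 2K)\ \text{with randomization}.
\]
Our algorithms use $O(\lambda+L)\,m$ machines, which is optimal even if cost is ignored. The case $K=P=1$ answers the question of~\cite{CZ}. Each of $\lambda$, $K$ and $\log P$ is a known lower bound in some special case, and one might expect them to multiply. The theorem shows that the only product that occurs is $L\log 2K$.

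\emph{The optimal machine constant} (Theorem~\ref{thm:e}). For unit jobs and $\lambda=0$, the ratios $O(K)$ and $O(\log 2K)$ are attained on $\lceil em\rceil+1$ machines. No deterministic algorithm can replace $e$ by a smaller factor, whatever it pays~\cite{DMPY}.

\emph{A hard limit on machines} (Theorem~\ref{thm:spare}). Again take unit jobs and $\lambda=0$. Suppose that the input is promised to fit on $M$ machines and the algorithm has $M+a$. For $a=0$ no ratio independent of the calibration lengths is possible. For every $a\ge1$ the optimal ratio is $\Theta(K+\lceil M/a\rceil\log 2K)$ deterministically and $\Theta(\lceil M/a\rceil\log 2K)$ with randomization. So in this case one spare machine makes the bounded-machine model tractable online.

\subsection{Related Work}

With one type and $\lambda=0$ the problem is rent minimization, for which Saha~\cite{Saha} proved a tight bound logarithmic in $P$. For one type and unit jobs, Sun et al.~\cite{SYZ} obtained the ratio $6(\lambda+1)$. If only machines are counted, the optimal deterministic ratio for unit jobs and $\lambda=0$ is $e$~\cite{BKP,DMPY}. Chau et al.~\cite{CLMW} studied online calibration on a fixed set of machines, with flow time in place of deadlines.

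Choosing among $K$ types for a demand that cannot be postponed is Meyerson's parking permit problem~\cite{Mey}; see~\cite{CT} for sharp constants. Li et al.~\cite{LMM} added deadlines but no capacities, and their ratio grows with the longest window. Calinescu et al.~\cite{CDKZ} gave a constant ratio for uniform jobs on batch machines of different capacities and prices. Machines with setup times or wake-up costs, paid for by the time they stay on, are studied in~\cite{MMMR,Bid}. Table~\ref{tab} lists the results closest to ours.

\begin{table}[htbp]
\centering\footnotesize
\caption{Online ratios. A dash means that no such bound is quoted.}
\label{tab}
\begin{tabular}{lllll}
\toprule
Setting & Deterministic cost & Randomized cost & Machines & Paper\\
\midrule
$K=P=1$ & $\Theta(\lambda+1)$ & -- & unbounded & \cite{CZ,SYZ}\\
$K=1$, $\lambda=0$ & $\Theta(\log 2P)$ & -- & -- & \cite{Saha}\\
Parking permits & $\Theta(K)$ & $\Theta(\log 2K)$ & -- & \cite{Mey}\\
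$P\le\min_kT_k$ & $\Theta(\lambda+K+L\log 2K)$ & $\Theta(\lambda+L\log 2K)$ & $\Theta(\lambda+L)$ & here\\
\bottomrule
\end{tabular}
\end{table}

We use several earlier ideas. The rule for escalating phases in Section~\ref{sec:profile}, and its charging scheme, adapt those of~\cite{CDKZ} from instantaneous batches to phases that take time. The balanced load is that of Yao, Demers and Shenker~\cite{YDS}, and our factor $e$ comes from the averaging used in randomized online bidding~\cite{CKNY}. Multiplicative growth of permit holdings, and the distribution of active days in Lemma~\ref{lem:amplify}, go back to~\cite{Mey}. The nested jobs in Lemma~\ref{lem:lower} are a randomized form of the construction in~\cite{Saha}. The split into long and short windows follows~\cite{Saha,FS,CZ}.

\subsection{Overview}

Section~\ref{sec:prelim} contains the model and the lower bounds. Section~\ref{sec:profile} decides online how much work to do in each step, so that the resulting demand is both low and cheap to cover. Section~\ref{sec:buy} buys calibrations for such a demand and proves the two results on unit jobs. Sections~\ref{sec:long} and~\ref{sec:short} treat general jobs with long and short windows, and Section~\ref{sec:all} combines them.

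\section{Preliminaries}\label{sec:prelim}

\subsection{The Model}

All times are nonnegative integers, and slot $t$ is $[t,t+1)$. A \textbf{\textit{menu}} has at most $K$ types. Type $k$ has length $T_k$ and price $c_k>0$. A calibration of type $k$ started at time $s$ occupies a machine during $[s,s+\lambda+T_k)$, and its calibrated interval is $[s+\lambda,s+\lambda+T_k)$. Calibrations on one machine may not overlap. The number of machines needed is therefore the largest number occupied at one time, and a greedy assignment attains it online.

Job $j$ is revealed at its release time $r_j$. It has a length $p_j\le P\le\min_kT_k$ and a deadline $d_j\ge r_j+p_j+\lambda$. It must run without interruption inside its window $I_j=[r_j,d_j)$ and inside one calibrated interval. A machine runs one job at a time. The algorithm knows $\lambda$, $P$ and the menu, and must finish every job. A randomized algorithm is a distribution over such algorithms, and we measure its expected cost on a fixed input.

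\subsection{Notations and Definitions}

We write $\Lambda=\lambda+1$. For the upper bounds we scale the least price to $1$, round prices up to powers of two, and delete every type that another remaining type dominates. This loses a factor of at most two. Afterwards the prices are distinct powers of two, and type $1$ is the shortest and has price $1$. The only fact about $m$ that we use is that the jobs fit on $m$ permanently calibrated machines.

\begin{mydefinition}
A \textbf{profile} is a nonnegative function $y$ on the slots. Its \textbf{cover cost} $\kappa(y)$ is the least total price of a multiset of intervals, with lengths and prices from the menu, that contains each slot $t$ at least $y(t)$ times.
\end{mydefinition}

The function $\kappa$ is monotone and subadditive.

\begin{mydefinition}
In a \textbf{divisible instance}, each job has a window and a size in $(0,1]$, and its work may be split among the slots of its window. A profile $y$ is \textbf{feasible} if this can be done with at most $y(t)$ work in each slot $t$.
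\end{mydefinition}

\subsection{Description of the Solution}

The next lemma is standard. It shows that choosing a feasible profile is enough, since Earliest Deadline First (EDF) then finds the schedule online. If all sizes are $1$ and the profile is integral, EDF splits no job.

\begin{lem}\label{lem:edf}
A profile $y$ is feasible if and only if, for every interval $Q$, the jobs with windows in $Q$ have total size at most $\sum_{t\in Q}y(t)$. In that case EDF meets all deadlines.
\end{lem}
\begin{proof}
Necessity is clear. Suppose that EDF misses a deadline $d$. Let $s<d$ be the last slot whose capacity was not wholly spent on deadlines at most $d$, with $s=-1$ if there is none. Then $Q=[s+1,d)$ violates the condition.
\end{proof}

A \textbf{\textit{permit}} of type $k$ is an interval of length at most $T_k$, with price $c_k$. Permits are only an accounting device, and one may be acquired after its interval has begun.

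\begin{lem}\label{lem:lazy}
Let $\lambda=0$. Suppose that an online procedure acquires permits, and names in each slot $t$ an integer $x(t)$ no larger than the number of its permits containing $t$. Then calibrations can be started online, at no greater total price, so that the number containing $t$ lies between $x(t)$ and $\max_{\tau\le t}x(\tau)$.
\end{lem}
\begin{proof}
While fewer than $x(t)$ calibrations contain $t$, take an unused permit containing $t$, mark it used, and start a calibration of its type. If a used permit contains $t$, then so does its calibration. Hence an unused permit exists whenever one is needed.
\end{proof}

\subsection{Lower Bounds}

An \textbf{\textit{$(\alpha,\beta)$-gadget}} is a random set of jobs, with windows in a fixed bounded interval, that has two properties. First, it always fits on $\beta$ permanently calibrated machines. Second, if an independent copy is presented after all earlier deadlines have passed, then the largest number of its jobs that the algorithm runs simultaneously has expectation at least $\alpha$, whatever the history.

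\begin{lem}\label{lem:amplify}
If there is an $(\alpha,\beta)$-gadget, then on some menu with $K$ types every randomized algorithm has ratio $\Omega((\alpha/\beta)\log 2K)$. The instances used fit on $\beta$ permanently calibrated machines.
\end{lem}
\begin{proof}
Divide time into days of a common length that is at least $P$, $\Lambda$ and the length of the gadget. Day $0$ stays empty. Put $n=K+1$. For $0\le k<K$, partition the days $1,2,\dots$ into \emph{$k$-periods} of $n^k$ days, and offer a type of that length at price $2^k$.

Any number of initial $(K-1)$-periods are declared active. For $k\ge1$, an active $k$-period activates its first $\min\{X,n\}$ subperiods, where $X$ is drawn independently with $\Pr[X\ge i]=2^{1-i}$. Each active day receives an independent gadget. In expectation an active $k$-period has at most $2^k$ active days, and an active $(K-1)$-period has $(2-2^{1-n})^{K-1}\ge2^{K-2}$.

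Fix a deterministic algorithm. Consider a calibration of price $2^k$ that it starts on day $\delta$, and condition on the input through that day. For $i<k$, the $i$-period containing $\delta$ has in expectation at most one active later sibling, since $X$ is memoryless. So the $k$-period containing $\delta$ has at most $1+\sum_{i<k}2^i=2^k$ expected active days from $\delta$ on. The calibration meets at most two $k$-periods that begin after day $\delta$. It therefore meets at most $3\cdot2^k$ active days in expectation. On the other hand, each active day is met by at least $\alpha$ calibrations in expectation. The expected cost is thus at least $\alpha2^{K-2}/3$ per active $(K-1)$-period.

Let $2^k\gamma_k$ be the expected least price of covering the active days of an active $k$-period by periods of level at most $k$. Then $\gamma_0=1$. Applying Jensen's inequality given $X$, and using $\E X=2$, we get
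\[
\gamma_k\le\E\min\{1,X\gamma_{k-1}/2\}
\le\gamma_{k-1}-\Pr[X\ge4/\gamma_{k-1}]
\le\gamma_{k-1}-2^{-4/\gamma_{k-1}}.
\]
If $K\ge3$ and $\gamma_{K-1}>8/\log K$, then each of the $K-1$ steps loses more than $K^{-1/2}$, which is impossible. Hence $\gamma_{K-1}=O(1/\log2K)$. Buying the cover $\beta$ times serves all jobs, at expected cost $O(\beta2^K/\log2K)$ per active $(K-1)$-period. Yao's principle gives the bound, and using many periods absorbs any additive constant.
\end{proof}

\begin{lem}\label{lem:lower}
For all $\lambda$, $K$ and $P$, and in the worst case over menus, every randomized algorithm has cost ratio $\Omega(\lambda+L\log2K)$ and machine ratio $\Omega(\lambda+L)$. Every deterministic algorithm also has cost ratio $\Omega(K)$.
\end{lem}
\begin{proof}
\emph{The term $\lambda$.} Use one type, of price $1$ and length at least $\max\{P,\Lambda\}$. As in~\cite{CZ}, we use a burst: $N\Lambda$ unit jobs with window $[\lambda,\lambda+\Lambda)$. Offline, $N$ calibrations on $N$ machines suffice. Let $b$ be the expected number of calibrations that the algorithm starts before time $\lambda$. This number does not depend on $N$, and it is finite if either ratio is. Each of those calibrations runs at most $\Lambda$ of the jobs. Every other job needs its own calibration started at time $\lambda$. So the expected cost and number of machines are at least $\Lambda(N-b)$. Now let $N\to\infty$.

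\emph{The terms containing $L$.} If $P<2\Lambda$, then $L\le2$ and a single unit job is a $(1,1)$-gadget. Otherwise let $n=1+\lfloor\log_6(P/(2\Lambda))\rfloor=\Omega(L)$, and let $p_i=2\Lambda6^{i-1}$ for $1\le i\le n$. Job $n$ has window $[0,3p_n)$. For $i=n,\dots,1$, split the window of job $i$ into six equal parts and choose one uniformly. For $i>1$ this part, of length $3p_{i-1}$, is the window of job $i-1$. One machine suffices, because job $i$ fits on one side of its chosen part.

Fix a deterministic algorithm and the windows of jobs $n,\dots,i$. Let $\sigma$ be the time at which it would start job $i$ if nothing else arrived. The first part that begins strictly after $\sigma$ lies in $[\sigma,\sigma+p_i)$. With probability $1/6$ that part is chosen. Job $i$ then does start at $\sigma$, and it runs throughout the last chosen part. So we have an $(n/6,1)$-gadget, and Lemma~\ref{lem:amplify} gives the bound on cost. For machines, shift the gadget by $\lambda$, use one type of length $3P$, and take $N$ copies of each job. Then $m\le N$, while the same argument for each copy gives $Nn/6$ machines in expectation.

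\emph{The term $K$.} In the parking permit problem, each demanded day must be covered by a permit of one of $K$ lengths. Every deterministic algorithm for it has worst-case ratio $\Omega(K)$~\cite{Mey}. Use days of length $\max\{P,\Lambda\}$, with day $0$ empty, and represent a demand by a unit job whose window is that day. When a calibration algorithm first uses a calibration, buy two consecutive permits of its type. This is a parking permit algorithm with at most twice the cost. Offline permits give calibrations of the same cost, so the bound carries over. Repeating it after long pauses absorbs any additive constant.
\end{proof}

\section{Algorithm for Divisible Jobs}\label{sec:profile}

This section concerns divisible instances, and activation time plays no role. A \emph{lane} processes one unit of work per slot. We choose online the number $v(t)$ of lanes in slot $t$.

\subsection{The Divisible Jobs Case Algorithm}

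Only one lane, the \textbf{\textit{base lane}}, ever holds work back. It accepts as many jobs as it can finish. The other lanes serve the rejected jobs without waiting.

\paragraph{The base lane.} Let $w_t(d)$ be the unfinished accepted work with deadline at most $d$ at the beginning of slot $t$, including jobs accepted at $t$. An arriving job is accepted if afterwards
\begin{equation}\label{eq:inv}
w_t(d)\le d-t\qquad\text{for all }d>t.
\end{equation}
An integer $d>t$ is \emph{critical} at $t$ if $w_t(d)>d-t-1$. The lane is on only during \emph{phases}, and it then runs EDF on the accepted jobs. A slot is \emph{$d$-full} if the lane does a whole unit of work with deadlines at most $d$ in it. For $k\ge0$ put
\[
\ell_k=\max\{2^kT_i/c_i:\ c_i\le2^k\}.
\]
This is an integer, and any $\ell_k$ consecutive slots can be covered at price $2^k$.

Suppose that no phase is running at time $t$ and some $d$ is critical. Let $s$ be the last slot before $t$ in which the lane was on and which is not $d$-full, with $s=-1$ if there is none. Put $W=[s+1,d)$. A new phase begins, consisting of a \emph{head} $[t,d)$ and a \emph{tail} $[d,d+\ell_k)$. Its \emph{level} $k$ is the least $k\ge0$ such that
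\begin{enumerate}
\item $\ell_k\ge d-t$, and
\item $k$ exceeds the level of every earlier phase whose tail lies in $W$.
\end{enumerate}

\paragraph{The other lanes.} For a job set $S$, the \textbf{\textit{balanced load}} $z_S$ is the load profile of a schedule of $S$ that minimizes the sum of squared loads. It is unique by strict convexity. Let $z_t$ be the balanced load of all jobs rejected by time $t$, finished or not, with their original windows.

\begin{algorithm}
\caption{Profile for Divisible Jobs}\label{alg:profile}
\begin{algorithmic}[1]
\FOR{each slot $t$}
\STATE Accept or reject the new jobs one by one, according to \eqref{eq:inv}
\IF{no phase is running and some $d$ is critical}
\STATE Begin a phase for the least such $d$
\ENDIF
\STATE $b(t)\gets1$ if a phase is running, and $0$ otherwise
\STATE $v(t)\gets b(t)+\lceil e\,z_t(t)\rceil$
\ENDFOR
\end{algorithmic}
\end{algorithm}

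\subsection{The Divisible Jobs Case Analysis}

\begin{lem}\label{lem:base}
The base lane finishes every accepted job in time, and it is on throughout the window of every rejected job.
\end{lem}
\begin{proof}
If the lane is off in slot $t$, no $d$ is critical. If it is on, each $w_t(d)$ falls by $1$ or to $0$. In both cases at most $d-t-1$ work with deadline at most $d$ remains. So \eqref{eq:inv} is preserved and no deadline is missed.

Since $w_t(d)$ falls by at most $1$ per slot, a critical $d$ stays critical through slot $d-1$. If job $j$ is rejected, then some $d\ge d_j$ is critical at $r_j$, because sizes are at most $1$. The lane is then on throughout $[r_j,d)$.
\end{proof}

A balanced schedule processes each job only in the least loaded slots of its window, since otherwise moving a little work would improve it. We use three consequences.

\begin{enumerate}
\item[(B1)] A job processed in a slot of load $h$ has its whole window in $\{z_S\ge h\}$.
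\item[(B2)] If the constant profile $\mu$ is feasible for $S$, then $z_S\le\mu$.
\item[(B3)] If $S\subseteq S'$, then $z_S\le z_{S'}$.
\end{enumerate}
The first is immediate, and the second follows by applying it to the slots of maximum load. For the third, suppose that $U=\{z_S>z_{S'}\}$ is nonempty. Some job of $S$ then puts more work in $U$ under $S$ than under $S'$. It uses a slot $t\in U$ under $S$ and a slot $t'\notin U$ under $S'$. This gives the contradiction
\[
z_S(t)\le z_S(t')\le z_{S'}(t')\le z_{S'}(t)<z_S(t).
\]

For a rejected job $j$, let $S_j$ consist of $j$ and the jobs rejected before it, and put $\theta_j=\min_{t\in I_j}z_{S_j}(t)>0$. By (B3),
\begin{equation}\label{eq:theta}
\theta_j\le z_t(t)\qquad\text{for all }t\in I_j.
\end{equation}

\begin{lem}\label{lem:e}
Let $R$ be any set of rejected jobs, and let $u(t)=\max\{\theta_j: j\in R,\ t\in I_j\}$, where the empty maximum is $0$. Then the profile $e\,u$ is feasible for $R$.
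\end{lem}
\begin{proof}
We first show that the rejected jobs with $\theta_j\le h$ are feasible on the constant profile $h$. Otherwise, let $S$ be their shortest infeasible prefix and $j$ its last job. The set $U=\{z_S>h\}$ is nonempty. By (B1), the jobs of $S$ with windows in $U$ have total size more than $h|U|$. As $S\setminus\{j\}$ is feasible, $j$ is one of them. Then (B3) gives $\theta_j>h$, a contradiction.

For real $\xi$ let $R_\xi=\{j\in R:e^{\xi-1}<\theta_j\le e^\xi\}$. On the windows of these jobs we have $u>e^{\xi-1}$. So $R_\xi$ is feasible on the profile $e^\xi\,\one[u>e^{\xi-1}]$. Integrate the inequalities of Lemma~\ref{lem:edf} over $\xi$. Each job is counted on an interval of length one, and a slot with $u(t)>0$ contributes
\[
\int_{-\infty}^{1+\ln u(t)}e^\xi\,d\xi=e\,u(t).\qedhere
\]
\end{proof}

We turn to cost. Fix a feasible profile $y$ and a cover $\mathcal Y$ of price $\kappa(y)$. Assign all work to the intervals of $\mathcal Y$, respecting windows, with at most one unit per interval and slot. Work on an interval $Y$ of price $c(Y)$ is charged at the rate $c(Y)/|Y|$. Let $\pi_j$ be the average rate of job $j$. Then
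\begin{equation}\label{eq:charge}
\sum_j\operatorname{size}(j)\,\pi_j\le\kappa(y).
\end{equation}

\begin{lem}\label{lem:basecost}
$\kappa(b)\le11\,\kappa(y)$.
\end{lem}
\begin{proof}
Consider a phase, with $t,d,s,W,k$ as in its definition. After slot $s$ no accepted work with deadline at most $d$ was pending. So every such job that is pending later has its window in $W$. There is at least one, since $w_t(d)>0$.

Phases of the same level have disjoint intervals $W$. Indeed, the tail $[d',d'+\ell_k)$ of an earlier phase of level $k$ ends by time $t$ and does not lie in $W$. Hence $d'\le s$, and the earlier interval ends before $W$ begins.

If $k\ge1$, we give the phase a \emph{witness}: the work done in $\ell_{k-1}$ slots of $W$ that are $d$-full. By the minimality of $k$, one of two cases holds.
\begin{itemize}
\item We have $d-t>\ell_{k-1}$. The slots $t,\dots,d-2$ are $d$-full because $d$ stays critical, and we take the witness from them.
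\item A tail of level $k-1$ lies in $W$. Its slots are $d$-full by the choice of $s$, and we take them all.
\end{itemize}
A head is used only by its own phase. A tail of level $k-1$ is used by at most one phase, because the intervals $W$ of level $k$ are disjoint. So the witnesses are disjoint.

The phase lies in $[d-\ell_k,d+\ell_k)$ and can be covered at price $2^{k+1}$. We distinguish three cases.

\textbf{Case 1}: No interval of $\mathcal Y$ of price at least $2^k$ meets $W$. Since $W$ contains a window, $k\ge1$. Every job $j$ in the witness is served by intervals of price at most $2^{k-1}$, so $\pi_j\ge2^{k-1}/\ell_{k-1}$. The witness accounts for at least $2^{k-1}$ in \eqref{eq:charge}. These phases therefore cost at most $4\kappa(y)$ in total.

\textbf{Case 2}: Some $Y\in\mathcal Y$ of price $2^i\ge2^k$ contains slot $d-1$. The phase then lies in $Y$ extended by $\ell_i$ slots on each side. Covering all these extended intervals costs at most $3\kappa(y)$.

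\textbf{Case 3}: Otherwise, some $Y$ of price $2^i\ge2^k$ has its last slot in $W$. We charge the phase to $Y$. At most one phase of each level is charged to $Y$, for a total of $\sum_{k\le i}2^{k+1}<4c(Y)$. These phases cost at most $4\kappa(y)$.
\end{proof}

\begin{lem}\label{lem:zcost}
The balanced load $z$ of all rejected jobs satisfies $\kappa(\lfloor z\rfloor)\le20\,\kappa(y)$.
\end{lem}
\begin{proof}
A \emph{box} is a pair $(h,Q)$, where $h\in\{1,2,4,\dots\}$ and $Q$ is a maximal interval of $\{z\ge h\}$. We have $\lfloor z\rfloor\le\sum_{(h,Q)}h\one_Q$. Call a box \emph{sheltered} if at least $h/2$ intervals of $\mathcal Y$ of length at least $|Q|$ meet $Q$.

Each of those intervals contains $Q$ once it is extended by its own length on both sides. The sheltered boxes over one slot have distinct heights, whose sum is less than twice the largest. So four copies of every extended interval cover the sum of all sheltered boxes. This costs $12\kappa(y)$.

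Now let $(h,Q)$ be unsheltered. Let $J_Q$ be the set of jobs that the balanced schedule processes in $Q$. By (B1), their windows lie in $Q$. All work of such a job $j$ is done at the same load $\sigma_j\ge h$. Give this work the weight $h/\sigma_j\le1$ per unit. The total weight is $\sum_{t\in Q}z(t)\cdot h/z(t)=h|Q|$.

The intervals of $\mathcal Y$ of length at least $|Q|$ do less than $h|Q|/2$ work in $Q$. So weight at least $h|Q|/2$ is assigned to shorter intervals. A shorter interval $Y$ satisfies $\kappa(\one_Q)\le\lceil|Q|/|Y|\rceil c(Y)\le2|Q|\,c(Y)/|Y|$. Therefore
\[
\sum_{j\in J_Q}\frac h{\sigma_j}\operatorname{size}(j)\,\pi_j
\ \ge\ \frac{h|Q|}2\cdot\frac{\kappa(\one_Q)}{2|Q|}
\ =\ \frac h4\,\kappa(\one_Q).
\]
A job belongs to at most one box of each height $h\le\sigma_j$, so its weights add up to less than $2$. By \eqref{eq:charge}, the unsheltered boxes cost at most $8\kappa(y)$.
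\end{proof}

\begin{thm}\label{thm:profile}
On every divisible instance, Algorithm~\ref{alg:profile} produces a feasible integral profile $v$ with $\kappa(v)\le104\,\kappa(y)$ for every feasible $y$. If the constant profile $\mu$ is feasible, then $v\le\lceil e\mu\rceil+1$.
\end{thm}
\begin{proof}
Feasibility follows from Lemma~\ref{lem:base}, Lemma~\ref{lem:e} and \eqref{eq:theta}. The bound on the peak follows from (B2). If $z_t(t)>0$, then $t$ lies in the window of a rejected job, so $b(t)=1$. Also $z_t\le z$ by (B3). Hence $v\le4b+3\lfloor z\rfloor$, and Lemmas~\ref{lem:basecost} and~\ref{lem:zcost} give the bound on cost.
\end{proof}

\section{Algorithm for Buying Calibrations}\label{sec:buy}

\subsection{The Buying Algorithm}

Here we call the time units \emph{cells}, since later they will stand for longer intervals. Menu lengths are measured in cells, and prices are distinct powers of two, each at least $1$.

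There are \textbf{\textit{bundles}} $1,2,\dots$, each with $A$ \emph{seats}. A seat holds calibrations that cover disjoint sets of cells. In cell $i$ the bundles $1,\dots,v(i)$ are requested. Before $v(i)$ is revealed, we choose the calibrations that begin in cell $i$ and declare each bundle \textbf{\textit{warm}} or \textbf{\textit{cold}}. All $A$ seats of a warm bundle must be covered in that cell.

Requests to cold bundles will be the ones that lose a factor $\lambda$. We therefore need their number to be within a constant factor of the optimum, with no dependence on $K$. Let $\kappa^+\le\kappa$ be the cover cost when single cells may also be covered at price $1$.

\begin{lem}\label{lem:buy}
For every $A\ge1$ there is a deterministic online rule with at most $6\kappa^+(v)$ cold requests and cost $O(K+A\log2K)\,\kappa^+(v)$. There is a randomized rule with the same bound on cold requests and expected cost $O(A\log2K)\,\kappa^+(v)$.
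\end{lem}
\begin{proof}
We first give a rule for $A_0\ge2$ seats. Round every length down to a power of two, and partition the cells into aligned intervals of that length. Each bundle acts independently. For an aligned interval $I$ of price $c$, let $n_I$ count the bundle's cold requests in $I$ so far. The bundle holds
\[
\eta_I=\bigl\lfloor A_0^{\,n_I/c-1}\bigr\rfloor
\]
permits for $I$. At the beginning of cell $i$ put $x(i)=\min\{A_0,\sum_{I\ni i}\eta_I\}$, and apply Lemma~\ref{lem:lazy}. At most $A_0$ calibrations overlap, so they fit on the seats. The bundle is warm exactly when $x(i)=A_0$.

\emph{Cold requests.} Once $n_I=2c$, the bundle is warm for the rest of $I$. So always $n_I\le2c$. An interval of the menu meets at most three aligned intervals of its type. Hence $v$ has a cover of price at most $3\kappa^+(v)$ by aligned intervals and single cells. Any two members of this cover are nested or disjoint. List them by decreasing length, and let the depth of a member be one more than the number of earlier members containing it. The members of depth $h$ cover all requests to bundle $h$. A member of price $c$ contains at most $2c$ cold ones. So the total number $N$ of cold requests is at most $6\kappa^+(v)$.

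\emph{Cost.} Put $\Phi_I=0$ while $n_I<c$, and $\Phi_I=cA_0^{\,n_I/c-1}$ afterwards. The permits for $I$ cost at most $\Phi_I$. The initial jump of $\Phi_I$ is $c\le n_I$, so these jumps total at most $N$ for each type.

Consider the other increases caused by one cold request, and put $g=\log A_0$. Just before the request, $\sum_{I\ni i}\eta_I<A_0$, and so $\sum_{I\ni i}\Phi_I/c(I)<2A_0$. If $c\ge g$, then $\Phi_I$ increases by $\Phi_I(2^{g/c}-1)\le g\Phi_I/c$. These increases total at most $2A_0g$. If $c<g$, the increase is at most $cA_0$. These also total at most $2A_0g$, since the prices are distinct powers of two. The cost of the rule is thus at most
\begin{equation}\label{eq:buy}
(K+4A_0\log A_0)\,N.
\end{equation}

For the deterministic claim take $A_0=\min\{A,K\}+1$, and let the $A$ real seats copy the $A_0$ simulated seats cyclically. This multiplies \eqref{eq:buy} by at most $\lceil A/A_0\rceil$. For the randomized claim take $A_0=K+1$, and let all real seats copy one uniformly chosen simulated seat. This multiplies \eqref{eq:buy} by $A/A_0$ in expectation. In both cases a warm bundle has all its real seats covered.
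\end{proof}

\subsection{Unit Jobs with $\lambda=0$}

\begin{thm}\label{thm:e}
For unit jobs and $\lambda=0$, there are a deterministic $O(K)$-competitive algorithm and a randomized $O(\log2K)$-competitive algorithm that use at most $\lceil em\rceil+1$ machines, without knowing $m$.
\end{thm}
\begin{proof}
Compute $v$ by Algorithm~\ref{alg:profile}, so that $\kappa(v)=O(\OPT)$. Apply Lemma~\ref{lem:buy} with $A=1$ and with slots as cells. Regard its calibrations as permits, and add $A$ permits of type $1$ for each cold request. Slot $t$ then lies in at least $A\,v(t)$ permits. Apply Lemma~\ref{lem:lazy} with $x=v$, and schedule by EDF. The number of machines is at most $\max_tv(t)\le\lceil em\rceil+1$.
\end{proof}

\begin{thm}\label{thm:spare}
Consider unit jobs and $\lambda=0$. Suppose that an integer $M\ge m$ is known and at most $M+a$ machines may be used. For every integer $a\ge1$, the optimal competitive ratio in the worst case over menus is
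\[
\Theta\bigl(K+\lceil M/a\rceil\log2K\bigr)
\]
for deterministic algorithms, and $\Theta(\lceil M/a\rceil\log2K)$ for randomized ones. For $a=0$ and one type of length $T$, the ratio is at least $T$.
\end{thm}
\begin{proof}
\emph{Upper bounds.} Let $x(t)=v(t)$ if $v(t)\le a$, and $x(t)=M+a$ otherwise. We claim that $x$ is feasible. The accepted jobs use the profile $b$. By Lemma~\ref{lem:e}, the rejected jobs with $e\theta_j\le a-1$ fit on $\min\{\lceil ez_t(t)\rceil,a-1\}$. Together these two profiles are at most $\min\{v,a\}$. On the window of any other rejected job we have $b(t)=1$ and $ez_t(t)>a-1$, so $v(t)>a$. Thus $M$ further lanes are available throughout the windows of these jobs, which is enough by the promise.

We have $x\le Av$ for $A=\lceil M/a\rceil+1$. Repeat the proof of Theorem~\ref{thm:e} with this $A$ and this $x$.

\emph{Lower bounds.} The instances giving $\Omega(K)$ in Lemma~\ref{lem:lower} fit on one machine. If $2a\ge M$, apply Lemma~\ref{lem:amplify} to a single job. Otherwise release $2aM$ unit jobs with window $[0,M)$. They fit on $2a$ machines. They can also be finished by time $2a$ on $M$ machines. So the promise would still hold if $M(M-2a)$ further jobs with window $[2a,M)$ arrived.

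To be ready for this, the algorithm may have at most $a(M-2a)$ jobs pending at time $2a$. It therefore runs at least $aM$ jobs in $2a$ slots, and at least $M/2$ in one of them. The $2aM$ jobs alone thus form an $(M/2,2a)$-gadget against these algorithms, and Lemma~\ref{lem:amplify} applies.

For $a=0$, release one job at each of the times $0,T,\dots,(T-1)T$, all with deadline $T^2$. One calibration suffices offline. Online, the job released at $t$ must run at once, because $M(T^2-t-1)$ jobs with the same deadline could arrive at $t+1$. This takes $T$ calibrations, and the instance can be repeated.
\end{proof}

\section{Algorithm for Long Window Jobs}\label{sec:long}

We return to general $\lambda$ and $P$. Put $D=T_1+\lambda$. A job has a \textbf{\textit{long window}} if $d_j-r_j\ge4D$, and a \textbf{\textit{short window}} otherwise.

\subsection{From General Jobs to Divisible Jobs}

Let $B$ be a positive integer, and let $J$ be a set of jobs with $p_j\le B$ and $d_j-r_j\ge4(B+\lambda)$. Cell $i$ is $[iB,(i+1)B)$. Define a divisible instance $J^B$ whose slots are the cells. In it, job $j$ has size $p_j/B$, and its window consists of the cells inside $[r_j+\lambda,d_j)$.

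\begin{lem}\label{lem:grid}
Put $g=\lceil\lambda/B\rceil+1$.
\begin{enumerate}
\item[(a)] Suppose that $J$ has a schedule in which the jobs starting in cell $i$ use at most $y(i)$ machines, and put $y(i)=0$ for $i<0$. Then $2y(i+1)+2y(i-g)$ is a feasible profile for $J^B$.
\item[(b)] An online feasible integral profile $v$ for $J^B$ yields a non-preemptive schedule of $J$ in which each job runs inside one cell. Cell $i$ uses $v(i)$ lanes of two machines each, and its schedule is known at time $iB-\lambda$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The jobs starting in one cell on one machine have total length less than $2B$. Let job $j$ start in cell $i$. If $(i-1)B\ge r_j+\lambda$, move it to cell $i-1$. Otherwise move it to cell $i+g$. That cell begins after $r_j+\lambda$, and it ends before $r_j+\lambda+(g+2)B\le r_j+2\lambda+4B\le d_j$.

(b) Every job available in cell $i$ has been released by time $iB-\lambda$. So at that time we can compute $v(i)$ and run EDF for the cell, filling the lanes one after another. Put each job wholly in the cell and lane where EDF first works on it. Of the jobs put in one lane, all but the last are completed there by EDF, so they fit on one machine. The last gets the second machine.
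\end{proof}

To use Lemma~\ref{lem:buy} with cells of length $B$, we give type $k$ the length $\lfloor T_k/B\rfloor$ and omit the types with $T_k<B$. Each calibration is really started $\lambda$ steps before its first cell, and it expires less than $B$ steps after its last. A seat therefore occupies $O(1+\lambda/B)$ machines.

A calibrated interval of type $k$ meets at most $\lfloor T_k/B\rfloor+2$ cells. Let $y^*(i)$ count the calibrated intervals of a cheapest offline solution that meet cell $i$. Then
\begin{equation}\label{eq:cells}
\kappa^+(y^*)\le3\,\OPT,\qquad\text{and}\qquad\kappa(y^*)\le3\,\OPT\ \text{ if }B\le T_1.
\end{equation}

\subsection{The Long Jobs Case Analysis}

\begin{lem}\label{lem:long}
The long window jobs can be scheduled online on $O(\Lambda m)$ machines, at cost $O(K)\,\OPT$ deterministically or $O(\log2K)\,\OPT$ in expectation.
\end{lem}
\begin{proof}
Take $B=T_1$ and run Algorithm~\ref{alg:profile} on $J^B$. Lemma~\ref{lem:grid}(a) gives a feasible profile of cover cost at most $12\,\OPT$, by \eqref{eq:cells}. It also shows that the constant profile $4m$ is feasible. By Theorem~\ref{thm:profile}, $\kappa(v)=O(\OPT)$ and $v=O(m)$.

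Apply Lemma~\ref{lem:buy} with $A=2$, and let bundle $h$ serve lane $h$ of Lemma~\ref{lem:grid}(b). For a cold request in cell $i$, start two calibrations of type $1$ at time $iB-\lambda$. The cost bounds follow from Lemma~\ref{lem:buy}. Each bundle occupies $O(1+\lambda/B)=O(\Lambda)$ machines, including those for its cold requests.
\end{proof}

\section{Algorithm for Short Window Jobs}\label{sec:short}

\subsection{The Short Jobs Case Algorithm}

We assign jobs to bundles and prepare two schedules for each bundle. One is for machines that are already calibrated. The other leaves time for activation. Let
\[
A=3\bigl(1+\max\{0,\lceil\log(P/\Lambda)\rceil\}\bigr)=O(L).
\]

\begin{lem}\label{lem:bundle}
There is a deterministic online rule that gives each job a bundle, a warm start time and a cold start time, both respecting its window, with the following properties.
\begin{enumerate}
\item[(a)] If the jobs fit on $\mu$ permanently calibrated machines, only the first $O(\mu)$ bundles are used. The rule does not know $\mu$.
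\item[(b)] With warm starts, each bundle runs online on $A$ machines.
\item[(c)] With cold starts, each bundle runs $O(\lambda+L)$ jobs at a time. A job's bundle and cold start are fixed at least $\lambda$ steps before that start.
\item[(d)] If all windows lie in an interval of length $H$, each bundle has at most $9H$ jobs.
\end{enumerate}
\end{lem}
\begin{proof}
Class $0$ contains the jobs with $p_j\le\Lambda$. Class $i\ge1$ contains those with $2^{i-1}\Lambda<p_j\le2^i\Lambda$. Each class gets three machines in each bundle, which gives (b). Fix a class $i$ and put $q=2^i\Lambda$.

For the jobs with $d_j-r_j\ge4(q+\lambda)$, use Lemma~\ref{lem:grid} with $B=q$ and Algorithm~\ref{alg:profile} with any menu. At most $\lceil4e\mu\rceil+1$ lanes are used. Lane $h$ takes two machines of bundle $h$. The start times are known $\lambda$ steps ahead, and we use them as both warm and cold starts.

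Every other job of the class has a window shorter than $8q$. At its release time $r$, append it to the third machine of the first bundle where it can start by time $r+\lambda$. Its warm start is the earliest time at or after $r$ at which the jobs already assigned to that machine are finished. Its cold start is $r+\lambda$. Both respect the window, since $d_j\ge r+p_j+\lambda$.

Suppose that this job goes to bundle $h$. Each of the $h-1$ machines it passed over is busy throughout $[r,r+\Lambda)$. The jobs that such a machine runs then have total length at least $q/2$. Their windows contain slot $r$, so they lie in $[r-8q,r+8q)$. Hence $(h-1)q/2\le16q\mu$, which proves (a).

For (c), consider the jobs of one third machine that run in slot $\tau$ under cold starts. Their warm starts lie in $(\tau-q-\lambda,\tau]$, which has fewer than $2q$ slots. These starts are distinct, and for $i\ge1$ they are more than $q/2$ apart. So there are at most $2\Lambda$ such jobs in class $0$ and at most four in every other class.

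For (d), a machine runs at most $H$ jobs in class $0$ and at most $H/2^{i-1}$ jobs in class $i\ge1$.
\end{proof}

Let \emph{block} $f$ consist of the short window jobs released in $[fD,(f+1)D)$. Their windows lie in the cell $[fD,(f+5)D)$. We treat the five residues of $f$ modulo $5$ separately. For one residue, these are consecutive cells of length $B=5D$.

Apply Lemma~\ref{lem:bundle} to each block, and let the demand $v$ of its cell be the highest bundle used. By (c), this number is known at least $\lambda$ steps before the next cell begins. So we can run Lemma~\ref{lem:buy} with $A$ seats and activate its calibrations in time. A warm bundle runs its jobs on its seats, with warm starts.

A cold bundle uses cold starts. We handle each of its jobs $\lambda$ steps before it starts, and put it on the first auxiliary track that is free at its start. If it fits in the last calibration of that track, it runs there. Otherwise we start a new calibration of type $1$ for the track, which becomes ready exactly when the job starts.

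\subsection{The Short Jobs Case Analysis}

\begin{lem}\label{lem:cold}
A cold request uses $O(\lambda+L)$ calibrations of type $1$.
\end{lem}
\begin{proof}
If $T_1\le\lambda$, then by Lemma~\ref{lem:bundle}(d) the bundle has at most $45D\le90\lambda$ jobs, and each starts at most one calibration.

Otherwise $D<2T_1$. By Lemma~\ref{lem:bundle}(c) there are $O(\lambda+L)$ tracks. Suppose that three successive calibrations of a track become ready at $\sigma_1<\sigma_2<\sigma_3$. The job starting at $\sigma_2$ did not fit in the first one, so $\sigma_3>\sigma_1+T_1$. The cell is shorter than $10T_1$, so a track has at most $20$ calibrations.
\end{proof}

\begin{lem}\label{lem:short}
The short window jobs can be scheduled online on $O(\lambda+L)\,m$ machines. The cost is $O(\lambda+K+L\log2K)\,\OPT$ deterministically, or $O(\lambda+L\log2K)\,\OPT$ in expectation.
\end{lem}
\begin{proof}
Fix a residue. The block of cell $i$ fits on $\min\{m,y^*(i)\}$ permanently calibrated machines. By Lemma~\ref{lem:bundle}(a) and \eqref{eq:cells}, we get $v=O(m)$ and $\kappa^+(v)=O(\OPT)$.

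By Lemma~\ref{lem:buy}, the seats cost $O(K+L\log2K)\,\OPT$ deterministically, or $O(L\log2K)\,\OPT$ in expectation. There are $O(\OPT)$ cold requests, and by Lemma~\ref{lem:cold} they cost $O(\lambda+L)\,\OPT$.

A bundle that is never requested buys nothing. So $O(Lm)$ seats are used, and each occupies $O(1)$ machines because $B\ge\lambda$. The cold requests of block $f$ start $O(\lambda+L)\,m$ calibrations. These occupy machines only within $[fD,(f+6)D)$, so at most six blocks contribute at any time.
\end{proof}

\section{Integrated Algorithm}\label{sec:all}

The full algorithm passes each arriving job to the algorithm of Section~\ref{sec:long} if its window is long, and to that of Section~\ref{sec:short} otherwise.

\begin{thm}\label{thm:main}
Let $\lambda\ge0$, $K\ge1$ and $P\ge1$ be integers known to the algorithm, and put $L=\log(2+P/(\lambda+1))$. Consider non-preemptive jobs of length at most $P$, and menus of at most $K$ types whose lengths are all at least $P$.
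\begin{enumerate}
\item There is a deterministic online algorithm with cost $O(\lambda+K+L\log2K)\,\OPT$.
\item There is a randomized online algorithm with expected cost $O(\lambda+L\log2K)\,\OPT$.
\item Both always use $O(\lambda+L)\,m$ machines, without knowing $m$.
\end{enumerate}
For all $\lambda$, $K$ and $P$, each of the three bounds is optimal up to an absolute constant in the worst case over menus, even among algorithms that ignore the other objective.
\end{thm}
\begin{proof}
Removing jobs increases neither $\OPT$ nor $m$. So the upper bounds follow by adding those of Lemmas~\ref{lem:long} and~\ref{lem:short}. The lower bounds are Lemma~\ref{lem:lower}.
\end{proof}

\section{Conclusion}

When every job fits in every calibration type, an online algorithm can be asymptotically optimal for calibration cost and for machines at once. For unit jobs without activation time, we also determined up to constants what a hard limit on machines costs.

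We have not optimized the constants in the cost bounds, and for one type they are larger than those of~\cite{SYZ}. Three extensions remain open: menus in which some types are too short for some jobs, preemptive jobs, and the analogue of Theorem~\ref{thm:spare} for $\lambda>0$.

\end{document}
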